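# The Worst-Case Price of Case-Specific Smoothing, and the p-Value That Attains It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh proposed to classify each observation with the Gaussian bandwidth that makes the kernel vote most significant, and showed that this rule is consistent. We determine how much of the accuracy of the best bandwidth a data-driven choice can retain. Suppose that the Bayes class at the query point holds at least half the mass of every ball around it, within the range of the kernel. Suppose also that some bandwidth has Chernoff index at least $\kappa$, so that it errs with probability at most $e^{-n\kappa}$. If $\kappa\to0$ and $n\kappa/\log n\to\infty$, the least worst-case error probability over all classifiers is $\exp\{-(1+o(1))n\kappa/4\}$. It is attained by minimizing a half-sample p-value. The constant is the same for elliptic kernels in fixed dimension, when the majority condition holds on ellipsoids. In contrast, on a suitable sequence of such problems, Ghosh's rule based on $k$ neighbors errs at the query point with probability above 0.05, while a fixed bandwidth errs with probability at most $e^{-k}$. Centered and percentile bootstrap p-values can also lose the entire exponent.**

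***Index Terms*—Bandwidth, bootstrap, error exponent, half-sampling, kernel discriminant analysis, minimax lower bound, p-value.**

## I. Introduction

Consider independent and identically distributed (i.i.d.) training observations $(X_i,Y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, where $n\ge2$. Write $g(x)=E(Y\mid X=x)$. Fix a query point $x$ with $g(x)\neq0$, and let $\sigma=\operatorname{sgn}g(x)$ be its Bayes class. Kernel discriminant analysis (KDA) classifies $x$ by the sign of

$$S_W=\sum_{i=1}^nY_iW(X_i),\qquad W(z)=e^{-(z-x)'M(z-x)/2}\,\mathbf 1\{\|z-x\|\le R\}.$$

The weight $W$ is *spherical* if $M=h^{-2}I$ with $0<h\le\infty$. The *elliptic* family allows every positive semidefinite $M$. The cutoff $R\in(0,\infty]$ limits the range of the kernel, and $R=\infty$ gives the usual Gaussian kernel.

Ghosh [8] chooses $h$ separately for each $x$. He minimizes a normal p-value for the sign of $ES_W$, which amounts to maximizing a studentized statistic $\alpha_h$. The search runs over $[h_L,h_U]$, whose endpoints are one third of the distances from $x$ to its first and $k$th nearest neighbors. His theorem gives Bayes consistency when $k\to\infty$ and $k/n\to0$. He also considers elliptic kernels, and he suggests the bootstrap for samples too small for the normal approximation. We ask how close such a rule can come to the best bandwidth, and whether the choice of p-value matters in large samples.

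The accuracy of a fixed weight is described by its *Chernoff index*

$$\kappa(W)=\sup_{\lambda\ge0}E\{1-e^{-\lambda\sigma YW(X)}\}.$$

By Chernoff's theorem [4], $P(\sigma S_W\le0)$ is at most $\{1-\kappa(W)\}^n$, and its $n$th root converges to $1-\kappa(W)$. For small indices, the error exponent is therefore $\kappa(W)$ to first order.

An oracle that knows $\sigma$ can choose between two bandwidths that confidently disagree, and no classifier can imitate it. To exclude this, we call $W$ *safe* at $x$ if

$$\sigma E[Y\,\mathbf 1\{W(X)>t\}]\ge0\quad\text{for all }t\ge0. \tag{1}$$

All spherical weights are safe if the Bayes class has a weak majority in every ball centered at $x$ of radius at most $R$. All elliptic weights are safe if $\sigma g\ge0$ within distance $R$ of $x$. The latter holds for small $R$ when $g$ is continuous at $x$.

Precise risk expansions for kernel and nearest neighbor classifiers are known under smoothness assumptions [3], [9], [13]. So are exact adaptation constants in pointwise function estimation [11]. Choosing a neighborhood by statistical confidence was proposed in [16].

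The closest result that we know is due to Balsubramani *et al.* [2], from whom we borrow the majority condition. Suppose that the balls around $x$ favor the Bayes class up to one of mass $p$ and margin $\gamma$. Their adaptive nearest neighbor rule then reaches a prescribed error level $\varepsilon$ with $O\{(p\gamma^2)^{-1}\log(1/(\varepsilon p\gamma^2))\}$ observations. The constant is unspecified, and the benchmark involves only unweighted balls.

Here we compete with the exact exponent of the best Gaussian kernel, in the spirit of competitive minimax testing [7]. We find that the sharp worst-case price, for safe weights with small indices, is a factor of four in the sample size. We also show that Ghosh's p-value has no finite price. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## II. Case-Specific Choice of the Kernel Using Half-Samples

Keep each training observation independently with probability $1/2$, and let $S'_W$ be the resulting kernel sum. With $P'$ denoting probability given the data, define

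$$p_+(W)=P'(S'_W\le0),\qquad p_-(W)=P'(S'_W\ge0),\qquad p(W)=\min\{p_+(W),p_-(W)\}.$$

These are the sign-flip randomization p-values in Hartigan's subsample form [10]. A small $p_+$ is evidence for class $+1$. Since $S'_W$ is symmetric about $S_W/2$,

$$\sigma S_W\le0\quad\Longrightarrow\quad p(W)=p_{-\sigma}(W). \tag{2}$$

The *half-sample rule* minimizes $p(W)$ over a search set $\mathcal W$ and performs KDA with a minimizer. A minimizer exists because $p$ takes finitely many values. Put $q=1$ when only spherical weights are considered, and $q=d(d+1)/2$ otherwise.

*Theorem 1:* Let the distribution be arbitrary, and let $\mathcal W$ be a search set, possibly depending on the data, all of whose members are safe at $x$. For a fixed weight $W_0$, let $\bar e(W_0)=P(\sigma S'_{W_0}\le0)$ be its error probability on a half-sample. Then

$$P\{\text{the half-sample rule errs at }x,\ W_0\in\mathcal W\}\le n^{Cq}\sqrt{\bar e(W_0)}\le n^{Cq}e^{-n\kappa(W_0)/4}.$$

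Here and below, an error means disagreement with the Bayes class. The proof uses the Chernoff approximations

$$\hat p_\pm(W)=\inf_{\lambda\ge0}\prod_{i=1}^n\frac{1+e^{\mp\lambda Y_iW(X_i)}}2. \tag{3}$$

We first show that they are accurate however unequal the weights are.

*Lemma 1:* For every sample and every $W$, we have $p_\pm\le\hat p_\pm\le4n(n+1)p_\pm$.

*Proof:* The first inequality is Markov's. By symmetry, it suffices to prove the second for $p_+$.

Write $w_i=W(X_i)$ and $b=\sum_{Y_i=-1}w_i$. Then $S'_W$ is distributed as $T-b$, where $T=T(\zeta)=\sum w_i\zeta_i$ and $\zeta$ is uniform on $\{0,1\}^n$. Let $F$ be the distribution function of $T$, so that $p_+=F(b)$. If $b=0$, letting $\lambda\to\infty$ gives $\hat p_+=p_+$. Assume now that $b>0$.

We claim that, for $a,c\ge0$,

$$F(a)F(c)\le4n\,F\{(a+c)/2\}^2. \tag{4}$$

Take $\zeta,\zeta'$ with $T(\zeta)\le a$ and $T(\zeta')\le c$. Exchange their first $j$ coordinates, and let $d_j$ be the difference of the two resulting values of $T$. The sum of these values does not depend on $j$. Since $d_n=-d_0$, some $j\ge1$ satisfies $d_{j-1}d_j\le0$.

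Make this exchange and set coordinate $j$ of both vectors to zero. Each new vector has $T$ at most the smaller of its values at stages $j-1$ and $j$, and hence at most $(a+c)/2$. The original pair can be recovered from the new pair, the index $j$, and two bits. This proves (4).

The function $f=\log F$ is bounded on $[0,\infty)$. Fix a chord of $f$, and let $D(t)$, $0\le t\le1$, be its height above the graph. We use a standard doubling argument for approximately convex functions (cf. [12]). By (4), $D(t)\le\frac12D(2t)+\frac12\log(4n)$ for $t\le1/2$, and symmetrically for $t\ge1/2$. Hence $\sup D\le\log(4n)$.

The least concave majorant of $f$ is the supremum of its chords, so it exceeds $f$ by at most $\log(4n)$. Being bounded and concave on a half-line, it is nondecreasing. Its supporting line at $b$ gives a $\lambda\ge0$ such that

$$F(a)\le4nF(b)e^{\lambda(a-b)}\quad\text{for all }a\ge0.$$

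Consequently $\hat p_+\le Ee^{-\lambda(T-b)}\le4nF(b)E\{1/F(T)\}$. At the $j$th smallest of the $2^n$ values of $T$, we have $F\ge j2^{-n}$. Thus $E\{1/F(T)\}\le\sum_{j\le2^n}1/j\le n+1$. ∎

*Lemma 2:* There is a $K_n\le n^{Cq}$ such that, for all $t>0$,

$$P\{p_{-\sigma}(W)<t\text{ for some safe }W\text{ with any cutoff}\}\le K_nt.$$

*Proof:* Take $\sigma=1$ and write $Z_i=(X_i,Y_i)$. For safe $W$ and $\lambda\ge0$, set

$$f(z,y)=\frac2{1+e^{\lambda yW(z)}}=1-y\tanh\{\lambda W(z)/2\}.$$

Such factors are familiar from tests of symmetry [6], [15]. The function $\tanh(\lambda W/2)$ is a nonnegative mixture of the indicators in (1), so $Ef\le1$. By Lemma 1, it suffices to prove

$$P\Big\{\prod_{i\le n}f(Z_i)>u\text{ for some }f\Big\}\le n^{Cq}/u. \tag{5}$$

We use a large ghost sample, as in [5]. Extend the sample to $N=n+n^2$ observations, and put $\tilde f=\lceil nf\rceil/n$. Then $0\le\tilde f\le2$, $E\tilde f\le1+1/n$, and $\operatorname{Var}\tilde f\le1$.

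Suppose that some $f$ witnesses the event in (5). By Cantelli's inequality, with conditional probability at least $1/2$, the average of $\tilde f$ over the $n^2$ new observations is at most $1+2/n$. Its average over all $N$ observations is then at most $1+3/n$. The left side of (5) is therefore at most

$$2P\Big\{\text{for some }f:\ \prod_{i\le n}\tilde f(Z_i)>u,\ \ \frac1N\sum_{i\le N}\tilde f(Z_i)\le1+\frac3n\Big\}.$$

Condition on the unordered extended sample. The first $n$ observations form a uniform random subset of it. For each $f$ satisfying the second inequality, Maclaurin's inequality bounds the conditional mean of the product by $(1+3/n)^n\le e^3$.

It remains to count the vectors $(\tilde f(Z_i))_{i\le N}$. The cutoff can be placed among the observations in at most $N+1$ ways. Given its place, and for $\lambda>0$, the vector is determined by comparing each number

$$\log\lambda-\tfrac12(X_i-x)'M(X_i-x)$$

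with at most $2n$ fixed thresholds. These comparisons are signs of at most $2nN$ affine functions of the $q+1$ parameters $(\log\lambda,M)$. They have at most $(CnN)^{q+1}$ patterns. Markov's inequality and the union bound give (5). ∎

*Proof of Theorem 1:* Suppose that $W_0\in\mathcal W$ and that the selected weight $\hat W$ errs. By (2), $p_{-\sigma}(\hat W)\le p_\sigma(W_0)$. For any $t>0$, therefore, either $p_{-\sigma}(\hat W)<t$ or $p_\sigma(W_0)\ge t$.

Since $Ep_\sigma(W_0)=\bar e(W_0)$, the probability in question is at most $K_nt+\bar e(W_0)/t$. Taking $t=\sqrt{\bar e(W_0)}$ gives the first inequality. The second follows from

$$\bar e(W_0)\le E\hat p_\sigma(W_0)\le\inf_{\lambda\ge0}\Big\{\frac{1+Ee^{-\lambda\sigma YW_0(X)}}2\Big\}^n\le e^{-n\kappa(W_0)/2}. \tag{6}$$

∎

## III. Results From the Analysis of Least Favorable Problems

The proof above loses a factor of two by halving the sample, and another by taking a square root. We now show that no classifier can reduce the combined loss, and that other p-values can lose much more.

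### A. A Bound for All Classifiers

Fix the cutoff $R$. For $0<\kappa\le1/100$ and a sufficiently large absolute constant $C$, put

$$L_n(\kappa)=\tfrac12\exp\{-n\kappa/4-C(n\kappa^{3/2}+\sqrt{n\kappa})\}.$$

*Theorem 2:* For each such $\kappa$, there are pairs of problems with smooth class densities, not depending on $n$, that have the following properties.

(a) In both problems of the first pair, all elliptic weights are safe at $x$, and some spherical weight has index above $\kappa$. For every $n$, every classifier errs at $x$ with probability at least $L_n(\kappa)$ in one of them.

(b) In both problems of the second pair, all spherical weights are safe at every point where $g\ne0$. Each problem has one bandwidth whose index exceeds $\kappa$ at all those points. For every $n$, the misclassification rate of every classifier exceeds the Bayes risk by at least $\kappa^2L_n(\kappa)$ in one of them.

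*Proof:* After translation and scaling, assume that $x=0$ and $R\ge4$. Let $\mathbf e$ be a unit vector. Let $U$ have a smooth density that is positive at $0$ and supported in a ball of small radius $\rho$ about $0$. Form three clusters $A_0,A_1,A_2$ with the distributions of $U$, $\mathbf e+U$, and $3(\mathbf e+U)$.

Put $\Delta=\sqrt{2\kappa}$, $c=\kappa^2$, and $m=1-\Delta-c$. Take $a=\Delta$ for (a) and $a=\Delta-c$ for (b). The masses of classes $(+1,-1)$ are as follows.

| | $A_0$ | $A_1$ | $A_2$ |
|---|---|---|---|
| $P_+$ | $(c,0)$ | $\big((m+a)/2,\ (m-a)/2\big)$ | $(0,\Delta)$ |
| $P_-$ | $(0,c)$ | $(m/2,\ m/2)$ | $(0,\Delta)$ |

We set $g=0$ where the density of $X$ vanishes.

*Safety.* Under $P_-$ we have $g\le0$ everywhere, so safety is immediate. Consider $P_+$.

In (a), every nonempty level set of a weight is convex and contains $0$. If it contains $3(\mathbf e+U)$, it contains $\mathbf e+U$. The positive contribution of $A_1$ to (1) therefore covers the negative contribution of $A_2$.

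In (b), growing balls absorb the clusters one at a time. The running signed masses are $c,\Delta,0$ from a point of $A_0$. They are $\Delta-c,\Delta,0$ from a point of $A_1$, and $-\Delta,-c,0$ from a point of $A_2$. All have the required sign.

*Indices.* Under $P_-$, the choice $h=\infty$ has index $1-\sqrt{1-(\Delta+c)^2}>\kappa$.

Under $P_+$, take $h$ small and then $\rho$ small. Seen from $A_0\cup A_1$, the weights on $A_1$ are nearly equal, and those on $A_2$ are negligible in comparison. The contribution of $A_0$ to the index is nonnegative. Up to an arbitrarily small error, the index is thus at least

$$\sup_{\theta\ge0}\Big\{m-\frac{m+a}2e^{-\theta}-\frac{m-a}2e^\theta\Big\}=m-\sqrt{m^2-a^2}\ge\frac{(\Delta-c)^2}{2(1-\Delta)}>\kappa,$$

where we used $c\le\Delta/4$. Seen from $A_2$, the other clusters have negligible weight, and the index is at least $\Delta-o(1)>\kappa$.

*Testing.* Let $f_\pm$ be the joint densities of $(X,Y)$ under $P_\pm$, and put $\tau=a/m$. Since $m\tau^2=2\kappa+O(\kappa^{3/2})$,

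$$\beta:=\int\sqrt{f_+f_-}=\Delta+\frac m2\big(\sqrt{1+\tau}+\sqrt{1-\tau}\big)=1-\frac\kappa4+O(\kappa^{3/2}).$$

Let $Q$ have density $\sqrt{f_+f_-}/\beta$. On its support, $\ell=\log(f_+/f_-)$ equals $\log(1+\tau Y)$ on $A_1$ and $0$ on $A_2$. We have $E_Q\ell^2=O(\kappa)$. Also $E_Q\ell=O(\kappa^{3/2})$, because $\sqrt{1+s}\log(1+s)=s+O(s^3)$.

At any point of $A_0$, the Bayes classes of the two problems differ. The sum of the two error probabilities there is consequently at least

$$\int\min(f_+^{\otimes n},f_-^{\otimes n})=\beta^nE_Q\exp\Big(-\frac12\Big|\sum_i\ell_i\Big|\Big)\ge\beta^n\exp\Big\{-\frac12\Big(n|E_Q\ell|+\sqrt{nE_Q\ell^2}\Big)\Big\}.$$

The last step uses the Jensen and Cauchy–Schwarz inequalities. The right side is at least $2L_n(\kappa)$, which proves (a).

For (b), recall that the excess misclassification rate of a classifier $\delta$ is $E[|g(X)|\mathbf 1\{\delta(X)\ne\operatorname{sgn}g(X)\}]$. Integrate over $A_0$, which has mass $\kappa^2$ and on which $|g|=1$. ∎

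For either family of weights, let $\mathcal P(\kappa)$ be the set of problems with continuous class densities in which all its members are safe at $x$ and at least one has index $\kappa$ or more.

*Corollary:* Fix $d$ and $R$, and let $\kappa\to0$ with $n\kappa/\log n\to\infty$. For both the spherical and the elliptic family,

$$\inf_\delta\sup_{P\in\mathcal P(\kappa)}P\{\delta(x)\ne\sigma\}=\exp\{-(1+o(1))\,n\kappa/4\},$$

where the infimum is over all classifiers. The half-sample rule that searches the whole family attains this value without knowing $\kappa$. For spherical weights, the same formula holds for the excess misclassification rate, if safety and the index bound are imposed wherever $g\ne0$.

*Proof:* Combine Theorems 1 and 2. The factors $n^{Cq}$ and $\kappa^{-2}$ are both $e^{o(n\kappa)}$. ∎

### B. Normal and Bootstrap p-Values

Take $R=\infty$ and write $S_h$ for the spherical kernel sum. Distances are Euclidean; for $d=1$, preliminary standardization of the data makes no difference. The statistic of [8] is

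$$\alpha_h=\frac{|S_h|}{\sqrt{V_h}},\qquad V_h=\sum_{j=\pm1}\frac{n_j}{n_j-1}\Big(Q_j-\frac{T_j^2}{n_j}\Big).$$

Here $n_j$, $T_j$, and $Q_j$ are the size, the sum of weights, and the sum of squared weights of class $j$.

No particular bootstrap is specified in [8], so we consider two usual versions. Let $S_h^*$ be computed from $n$ draws with replacement from the training sample. The *centered* p-value is $P^*\{\operatorname{sgn}(S_h)(S_h^*-S_h)\ge|S_h|\}$. The *percentile* p-value is $P^*(S_hS_h^*\le0)$.

Each criterion may be optimized over any compact subset of $(0,h_U]$ that contains $h_U$. This covers Ghosh's interval, a grid containing its upper endpoint, and searches that extend below $h_L$.

*Theorem 3:* Let $k\to\infty$ and $k/n\to0$. There are two sequences of problems with smooth class densities, in which all spherical weights are safe at $x$, and deterministic bandwidths $h_0=h_0(n)$, such that the following hold for large $n$.

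(a) In the first sequence, $h_0$ has index at least $k/n$. Yet maximizing $\alpha_h$ errs at $x$ with probability above $0.05$. Minimizing the centered bootstrap p-value errs with probability above $0.008$.

(b) In the second sequence, $h_0$ has index at least $k/(6n)$. Yet minimizing the percentile bootstrap p-value errs at $x$ with probability $e^{-o(k)}$.

These bounds remain true if we count only errors that occur while $h_L\le h_0\le h_U$.

For comparison, the half-sample rule on Ghosh's interval makes such an error with probability at most $n^Ce^{-k/24}$ in both sequences, by Theorem 1. For his recommended $k\approx2\sqrt n$, the failure is thus due to the p-value itself.

*Proof:* Let $x=0$. Use four smooth clusters $A_0,\dots,A_3$ of radius $\rho$, centered at distances $0$, $1$, $\sqrt{1+\gamma}$, and $n$ from $x$, where $\gamma=\gamma_n\to0$.

- $A_0$ has a small mass, specified below, and a majority of class $+1$.
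- $A_1$ has mass $k/n$, all of class $+1$.
- $A_2$ has mass $k/n$, all of class $-1$.
- $A_3$ has the remaining mass, with the two classes equally represented.

Class proportions are constant within each cluster. We choose $\rho$ last, with $\rho\le h_0$ and so small that balls absorb the clusters one at a time. Then $\sigma=1$ and all spherical weights are safe. Indices may be computed for point masses, since strict lower bounds on them persist for small $\rho$.

Let $N_j$ be the number of observations in $A_j$. We work on events where $N_0=1$ and $N_1+N_2\ge k$. On these events $h_L\le\rho$ and $h_U\to1/3$.

Put $s=1/(2h^2)$ and $v=e^{-s}$; every searched bandwidth has $s\ge4$. Divide all weights by that of the observation in $A_0$, which changes none of the criteria. For sufficiently small $\rho$, the weights on the four clusters are within $n^{-3}$ of

$$1,\qquad v,\qquad ve^{-s\gamma},\qquad0, \tag{7}$$

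uniformly in $s\ge4$. This follows from $|e^{-sa}-e^{-sb}|\le|a-b|$ for $a,b\ge1/2$. Using (7) in an original or resampled sum thus causes an error of at most $n^{-2}$.

*Part (a).* Take $\gamma=n^{-3}$, and give $A_0$ mass $1/n$, all of class $+1$. As $s\to\infty$, the choice $\lambda=e^{s(1+\gamma/2)}$ makes $\lambda W$ tend to infinity on $A_0\cup A_1$ and to zero on the other clusters. Some $h_0<1/4$ therefore has index above $k/n$.

Write $D=N_1-N_2$ and $N=N_1+N_2$. For fixed $z>1$, let $E_z$ be the event

$$N_0=1,\qquad k\le N\le3k,\qquad n_{\pm1}\ge n/3,\qquad D\le-z\sqrt N.$$

The Poisson and central limit theorems give $P(E_z)\to e^{-1}\Phi(-z)$, where $\Phi$ is the standard normal distribution function. On $E_z$, uniformly in $h\le h_U$,

$$S_h=1+vD+o(1),\qquad Q_1+Q_{-1}=1+v^2N+o(1).$$

The Cauchy–Schwarz inequality gives $T_j^2\le2(N+1)Q_j+o(1)$. Since $N/n\to0$, it follows that $V_h=(1+o(1))(1+v^2N)$.

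Every bandwidth with $S_h\ge0$ now has $\alpha_h\le1+o(1)$, whereas $\alpha_{h_U}\ge z-o(1)$. The maximizer therefore has $S_h<0$. Since $e^{-1}\Phi(-1)>0.058$, taking $z$ close to $1$ proves the first claim.

For the centered bootstrap, work on $E_2$. Uniformly in $h\le h_U$,

$$S_h^*-S_h=N_0^*-1+v(D^*-D)+o(1).$$

Under resampling, $N_0^*$ and $(D^*-D)/\sqrt N$ converge to independent Poisson(1) and standard normal variables, uniformly on $E_2$.

If $S_h\ge0$, then $S_h\le1+o(1)$. The p-value is then at least $P^*(N_0^*\ge3,\ D^*\ge D)$, which tends to $(1-2.5/e)/2>0.04$. At $h_U$, the p-value is at most $\Phi(-2)+o(1)<0.03$. The rule thus errs on $E_2$, and $e^{-1}\Phi(-2)>0.008$.

*Part (b).* We exploit the ability of a resample to repeat a single observation, as in the breakdown theory of [14].

Take $\gamma=2/\log k$ and $h_0=(\log k)^{-1/2}$. Give $A_0$ the class masses $(2\epsilon,\epsilon)$, where $\epsilon=n^{-1}e^{-\sqrt k}$. At $h_0$, the weights on $A_1$ and $A_2$ are $k^{-1/2}$ and $k^{-1/2}/e$. With $\lambda=\sqrt k$, the index is at least

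$$\frac kn\big(2-e^{-1}-e^{1/e}\big)-\frac{1+o(1)}n>\frac k{6n}.$$

Fix $\eta\in(0,1)$. Let $E$ be the event that $A_0$ contains exactly one observation, of class $-1$, while $N_1=k$ and $N_2=\lceil(1+\eta)k\rceil$. By Stirling's formula and $k/n\to0$,

$$\log P(E)=-\sqrt k-k\{(1+\eta)\log(1+\eta)-\eta\}+o(k)\ge-\eta^2k$$

for large $n$. On $E$, we have $S_h=-1+v(k-e^{-s\gamma}N_2)+O(n^{-2})$.

Suppose that $S_h\ge0$. Then $e^{s\gamma}>1+\eta$, so $v<k^{-\omega}$ with $\omega=\frac12\log(1+\eta)$. Put $m=\lceil2k^{1-\omega}\rceil+1$. A resample with $N_0^*=m$ and $N_1^*\le2k$ has $S_h^*<0$. We have

$$P^*(N_0^*=m)=\binom nmn^{-m}(1-1/n)^{n-m}\ge m^{-m}/4.$$

Given $N_0^*=m$, the mean of $N_1^*$ is at most $k$, so $N_1^*\le2k$ with probability at least $1/2$. Every bandwidth with $S_h\ge0$ thus has percentile p-value at least $m^{-m}/8=e^{-o(k)}$.

At $h_U$, on the other hand, $t:=e^{-s\gamma}\to1$ and $S_{h_U}<0$. With $e^\theta=\sqrt{1+\eta}$, the p-value there is at most

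$$P^*(N_1^*-tN_2^*\ge-1)\le\exp\{\theta+k(e^\theta-1)+N_2(e^{-t\theta}-1)\}=\exp\{-k(\sqrt{1+\eta}-1)^2+o(k)\}.$$

The minimizer therefore has $S_h<0$, and the rule errs on $E$. Since $\eta$ was arbitrary and the problems do not depend on it, the error probability is $e^{-o(k)}$.

On all the events used above, $h_L\le h_0\le h_U$ for large $n$. ∎

## IV. More on Half-Sample Smoothing

*Consistency.* The guarantee of [8] is retained if the half-sample rule uses only the $k$ nearest neighbors and searches all spherical, or all elliptic, weights on them. Assume continuous class densities, $k\to\infty$, and $k/n\to0$.

Given the distance to the $(k+1)$th neighbor, the first $k$ neighbors, in random order, are i.i.d. from the distribution restricted to the corresponding ball. At almost every $x$ with $g(x)\ne0$, this ball satisfies $\sigma g\ge|g(x)|/2$ with probability tending to one. All weights are then safe for the restricted distribution, and $M=0$ has index at least $g(x)^2/8$. Theorem 1 bounds the conditional error by $k^{Cq}e^{-kg(x)^2/32}\to0$. Dominated convergence gives Bayes consistency.

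*Unknown cutoff.* If a target error level $\varepsilon$ is supplied, as in [2], no cutoff need be known. Increase the cutoff through the observed distances. Stop when some weight has $p(W)<t=\varepsilon/(2K_n)$, and classify with that weight.

Suppose that all weights with cutoff at most some unknown $r$ are safe, and that one of them has index $\kappa$. By Lemma 2 and (6), the probability of erring or never stopping is at most $K_nt+e^{-n\kappa/2}/t$. This is at most $\varepsilon$ once

$$n\kappa\ge4\log(2/\varepsilon)+Cq\log n.$$

Theorem 2 shows that the leading constant 4 cannot be reduced. A ball of mass $p$ and margin $\gamma$ has index at least $p\gamma^2/2$. For Euclidean data, the bound therefore recovers the order obtained in [2].

*Several classes.* In a pairwise comparison, code the observations from the remaining classes as $Y=0$. The proofs in Section II are unchanged. The Bayes class wins the vote whenever it wins all of its $J-1$ comparisons. If each of these has a safe search set containing a fixed weight of index at least $\kappa$, the error probability is at most $(J-1)n^{Cq}e^{-n\kappa/4}$. The best kernel may differ from pair to pair.

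*The role of safety.* One cannot replace (1) by $\sigma ES_W>0$, the kind of hypothesis tested in [8]. The obstruction resembles that of [1].

Take $R=\infty$. Put an atom of class $+1$ with mass $(1-c)/3$ at distance $1$, and an atom of class $-1$ with mass $2(1-c)/3$ at distance $1+\gamma$. Put the remaining mass $c$ at $x$, with label $\sigma$. Choose $h_1$ so that $e^{-1/(2h_1^2)}<c$. Then $\sigma ES_h>0$ for all $h\le h_1$, whichever value $\sigma$ takes.

Take $c$ and then $\gamma$ small. If $\sigma=1$, a very small $h$ has index at least $1/3$. If $\sigma=-1$, the index of $h_1$ is at least $1-2\sqrt2/3-o(1)>0.05$. Yet the two samples can be coupled to agree with probability at least $1-nc$, and $c$ is arbitrary.

### A. Computational Issues

Exact evaluation of $p(W)$ is a knapsack counting problem, but it is not needed. Jensen's inequality gives $\hat p_\sigma=1$ when $\sigma S_W\le0$, so (2) also holds for (3). By Lemma 2 and (6), the bound $n^{Cq}e^{-n\kappa(W_0)/4}$ remains valid if one minimizes $\min(\hat p_+,\hat p_-)$, even only to within a factor of two.

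For each kernel, this is a one-dimensional convex problem on the logarithmic scale, with $O(n)$ work per evaluation. In fact, $-2\log\min(\hat p_+,\hat p_-)$ is the likelihood ratio statistic for a logistic regression of $Y_i$ on $W(X_i)$ without intercept. The score statistic of that regression is $S_W^2/\sum W(X_i)^2$, an uncentered version of $\alpha_h^2$. The repair thus amounts to replacing a score test by the corresponding likelihood ratio test.

## V. Concluding Remarks

Among safe Gaussian kernels, and in the range $(\log n)/n\ll\kappa\ll1$, not knowing the best kernel costs a factor of four in the worst-case error exponent. Ghosh's principle of selecting the most significant kernel attains this limit when significance is measured by half-sampling and the whole family is searched. With normal, centered bootstrap, or percentile bootstrap p-values, one heavily weighted observation can conceal the evidence carried by all the others.

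These are worst-case statements. The problems in Theorem 3 vary with $n$, so they contradict neither the consistency theorem nor the experiments in [8]. We have not analyzed the studentized bootstrap, determined the minimax exponent for indices bounded away from zero, or compared the rules on benchmark data.
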